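\documentclass[notitlepage]{article}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{setting}{Setting}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\boldsymbol{\omega}}

\begin{document}

\title{Projected Gradient Descent Can Learn\\ What No Regularized Leader Can}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mirror Descent projects onto the feasible set after every step, while
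Follow-The-Regularized-Leader (FTRL) and Dual Averaging keep the sum of
the gradients and project lazily. The standard analysis gives both
families the same regret bounds, and on symmetric problems some
instance of FTRL is always minimax optimal up to a constant. We show
that without symmetry greedy projection is strictly more powerful. For
every large horizon $T$ we construct a polytope and a set of bounded
linear losses on which ordinary projected Online Gradient Descent has
regret $O(T^{4/5})$ against every sequence, while FTRL has regret
$\Omega(T)$ on i.i.d.\ losses for \emph{every} regularizer. The
regularizer may be non-convex, random and time-varying, and the learning
rate may depend on the data in any way. The same separation holds with
any smooth non-degenerate mirror map in place of the Euclidean one. In
the batch setting, it gives a linear problem that projected stochastic
gradient descent learns and no regularized empirical risk minimizer
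does.
\end{abstract}

\section{Introduction}

An online linear optimization problem consists of a convex feasible set
$\X\subseteq\R^d$ and a set $\F$ of losses. On round $t$ the algorithm
plays $x_t\in\X$ and then pays $f_t(x_t)$ for some $f_t\in\F$ with
gradient $g_t$. Additive constants play no role, so we allow affine
losses, and we assume they take values in $[0,1]$ on $\X$. Performance
is measured by
\[
\Regret_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\X}\sum_{t=1}^T f_t(x).
\]

Most algorithms for this problem belong to one of two families. Writing
$f_{1:t}=f_1+\dots+f_t$, FTRL with regularizers $r_0,r_1,\dots$ plays
\begin{equation}\label{eq:ftrl}
x_{t+1}\in\argmin_{x\in\X}\ f_{1:t}(x)+r_{0:t}(x).
\end{equation}
Mirror Descent with mirror map $r$ and learning rate $\eta$ plays
\begin{equation}\label{eq:md}
x_{t+1}=\argmin_{x\in\X}\ \eta f_t(x)+\B_r(x,x_t),
\end{equation}
where $\B_r(x,x')=r(x)-r(x')-\nabla r(x')\cdot(x-x')$. With quadratic
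regularization these become the \emph{lazy} projection
$x_{t+1}=\Pi_\X(-\eta g_{1:t})$ and the \emph{greedy} projection
\begin{equation}\label{eq:ogd}
x_{t+1}=\Pi_\X(x_t-\eta g_t),
\end{equation}
which is Online Gradient Descent \citep{zinkevich}.

\citet[Thm.~11 and App.~C.2]{mcmahan} identified the exact difference
between the two families. Mirror Descent is FTRL after a normal vector
of $\X$ has been added to each past gradient. In other words, Mirror
Descent linearizes the constraint, and FTRL keeps it intact. He proves
the same regret bounds for both, and remarks that avoiding the extra
linearization ought to be preferable. We ask whether this is so.
\emph{Can greedy projection achieve a regret that FTRL cannot achieve
with any regularizer?}

The known results suggest that it cannot. When the feasible set and the
set of gradients are centrally symmetric, \citet{srebro} show that a
suitable regularizer is minimax optimal up to logarithmic factors, and
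\citet{gatmiry} show that FTRL is optimal up to a constant. The latter
leave the asymmetric case open. Comparisons of regret for a fixed
choice of regularizer tend to favor FTRL \citep{orabona,amir,fang}. The
known advantages of Mirror Descent concern other goals, such as tracking
a moving comparator \citep{jacobsen} or converging to stationary points
\citep{anagnostides}.

We show that the answer is yes, and that the gap can be as large as the
gap between learning and not learning. No special mirror map is needed:
the update \eqref{eq:ogd} is enough.

\paragraph{Outline}
Section~\ref{sec:family} defines a class of algorithms containing FTRL
and states the two main theorems. Section~\ref{sec:apps} applies them
to specific algorithms. Section~\ref{sec:tools} proves two general
lemmas. One gives a condition under which every regularizer fails, and
the other turns a sequence of proximal steps into Online Gradient
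Descent on a polytope. Section~\ref{sec:construction} builds a problem
to which both apply.

\paragraph{Summary of Contributions}
Our main result is Theorem~\ref{thm:main}, which separates Online
Gradient Descent from all regularizers at once in ordinary static
regret. Theorem~\ref{thm:mirror} extends it to other mirror maps.

The closest earlier work is that of \citet{dauber}. They show that the
output of stochastic gradient descent need not be Pareto-efficient for
any reasonable regularizer, and our notion of efficiency is adapted from
theirs. In their problems, however, regularized risk minimization still
learns. We show that implicit regularization can succeed where all
explicit regularization fails. \citet{hou} shows that local
regularization does not characterize multiclass learnability, which is a
different model.

We borrow three further ideas. Hypotheses indexed by possible samples
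are the standard way to force overfitting \citep{ssss,feldman}. Ruling
out a regularizer by a cycle of preferences is the argument of revealed
preference theory \citep{afriat}. The weights in our construction behave
like the counters of \citet{misra}. The new difficulty is that a
projected gradient step is non-expansive, and moves toward \emph{every}
point of lower loss, including the points that overfit. The main work is
to build a problem in which it nevertheless never overfits.

\section{Regularized Algorithms and the Separation}\label{sec:family}

\subsection{Efficient Points}
Let $R:\X\to\R\cup\{\infty\}$ be an arbitrary function. We call
$x\in\X$ \emph{efficient} for $R$ and $f_1,\dots,f_t$ if there is no
$x'\in\X$ with
\[
R(x')\le R(x)\qquad\text{and}\qquad f_s(x')<f_s(x)\ \text{ for all } s\le t.
\]
A point that is efficient for $f_1,\dots,f_t$ remains efficient when
more losses are appended. The lower bound applies to the following
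algorithms.

\begin{setting}\label{set:reg}
An algorithm for horizon $T$ is \emph{$M$-regularized} if there are
functions $R_1,\dots,R_M$, chosen before any loss is seen, with the
following property. For $1\le t<T$, the play $x_{t+1}$ is a convex
combination of points, each of which is efficient for some $R_i$ and
$f_1,\dots,f_t$. A randomized algorithm must satisfy this for each value
of its random seed, and the $R_i$ may depend on the seed.
\end{setting}

Nothing is assumed about how the algorithm chooses among the $R_i$ or
among their efficient points.

\subsection{Main Theorems}

\begin{theorem}\label{thm:main}\emph{\textbf{Greedy Projection Beats
Every Regularizer}}
There are absolute constants $C$ and $T_0$ such that the following holds
for all $T\ge T_0$ and $M\ge1$. There are a polytope $\X\subset\R^d$, a
finite set $\F$ of affine losses $\X\to[0,1]$, a point $x_1\in\X$ and a
learning rate $\eta>0$ such that:
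\begin{enumerate}
\item[(i)] Online Gradient Descent \eqref{eq:ogd} has
$\Regret_T\le CT^{4/5}$ on every sequence in $\F^T$.
\item[(ii)] For every $M$-regularized algorithm there is a distribution
on $\F$ such that, on i.i.d.\ losses, $\E\,\Regret_T\ge10^{-6}\,T$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:mirror}\emph{\textbf{Any Mirror Map Suffices}}
Let $T$, $M$ and $d$ be as in Theorem~\ref{thm:main}. Let $r$ be a
differentiable convex function on an open convex subset of $\R^{d'}$,
$d'\ge d$, that has a positive definite Hessian at some point. Then
Theorem~\ref{thm:main} holds, for a polytope in the domain of $r$, with
Mirror Descent \eqref{eq:md} in place of Online Gradient Descent.
\end{theorem}

For example, Theorem~\ref{thm:mirror} covers the entropy and the
$p$-norm mirror maps for $1<p<\infty$.

The problem depends on $T$ and $M$, its dimension is exponential in a
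polynomial of $T$, and we have not optimized the constants. The losses
are bounded on $\X$, but their gradients are long. This is unavoidable,
because the usual bound in terms of diameter and gradient norm also
holds for lazy projection.

\section{Application to Specific Algorithms and Settings}\label{sec:apps}

\subsection{FTRL and Dual Averaging}
Suppose $x$ minimizes $\sum_{s\le t}\lambda_sf_s+R$ over $\X$ with a
finite value, where the $\lambda_s$ are non-negative and not all zero.
Then $x$ is efficient for $R$. So is any minimizer of $f_{1:t}$ subject
to $R\le\rho$, for any $\rho$. Part (ii) of Theorem~\ref{thm:main}
therefore applies to the following.
\begin{itemize}
\item FTRL \eqref{eq:ftrl} with any regularizers fixed in advance and
any tie-breaking ($M=T$). This includes the Native FTRL update of
\citet{mcmahan} with a fixed composite penalty.
\item Dual Averaging \citep{nesterov} and lazy projection with a
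learning rate that depends on the data in any way ($M=1$). Discounting
and reweighting of past rounds are also allowed.
\item Follow-The-Perturbed-Leader \citep{kalai}, for which the
regularizer is a random linear function.
\item Any method that selects among, or averages, a number of these
algorithms bounded in advance.
\end{itemize}
Regularizers whose shape is built from the data, as in AdaGrad or
FTRL-Proximal, are not covered. Some restriction of this kind is needed,
since Mirror Descent is itself FTRL with data-dependent linear terms.
Theorem~\ref{thm:main} shows that these terms can be the only reason the
algorithm learns.

\subsection{Mirror Descent without Projection}
If the gradient of the mirror map blows up at the boundary of $\X$, then
the constraint in \eqref{eq:md} is never active. The iterate minimizes
$\sum_{s\le t}\eta_sf_s+\B_r(\cdot,x_1)$, so it is efficient. All such
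algorithms fail on our problem, whatever their positive learning rates.

The same standard observation shows that Mirror Descent can imitate FTRL
with a fixed regularizer. Given a continuous strictly convex regularizer
on a polytope, take a smooth convex approximation and add a small
multiple of the negative entropy of the facet slacks. On finitely many
loss sequences, the resulting Mirror Descent iterates are as close as we
like to the original FTRL iterates. So Mirror Descent is at least as
strong as FTRL with such a regularizer, and by Theorem~\ref{thm:main} it
is strictly stronger.

\subsection{Batch Learning}
Given a distribution on $\F$, the \emph{risk} of $x$ is its expected
loss.

\begin{corollary}\label{cor:batch}
Consider the problem of Theorem~\ref{thm:main} with $T$ i.i.d.\ losses.
For every distribution, the average iterate of projected stochastic
gradient descent has expected excess risk at most $CT^{-1/5}$. Every
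rule that outputs a convex combination of points efficient for one of
$M$ fixed regularizers has expected excess risk at least $10^{-6}$ for
some distribution.
\end{corollary}

The first claim is the usual online-to-batch conversion
\citep{cesabianchi}. The second is proved in Section~\ref{sec:proofs}.

\section{Two General Lemmas}\label{sec:tools}

\subsection{Cycles Defeat Every Regularizer}
Our losses are indexed as follows.

\begin{setting}\label{set:examples}
Fix integers $T,K\ge2$. A \emph{letter} is a non-empty subset of
$[2T]=\{1,\dots,2T\}$ with at most $T$ elements. A \emph{tag} is a
possibly empty string of at most $K-1$ letters. An \emph{example} is a
pair $z=(v,a)$ with $v$ a tag and $a\in[2T]$. The example $z'=(v',a')$
\emph{follows} $z$ if either $v'=vb$ for a letter $b\ni a$, or
$|v|=K-1$ and $v'$ is empty. For functions $f_z$ indexed by examples,
$\bar f_v$ denotes the average of $f_{(v,a)}$ over $a\in[2T]$.
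\end{setting}

Given losses $f_z$ on a set $P$, the \emph{$m$-fold product} has
feasible set $P^m$ and the losses
$x\mapsto\frac1m\sum_if_{z_i}(x^{(i)})$. A vector of tags
$\bv=(v_1,\dots,v_m)$ defines a distribution $D_\bv$ on these losses:
take $z_i=(v_i,a_i)$ with the $a_i$ independent and uniform. Its risk is
$\bar f_\bv(x)=\frac1m\sum_i\bar f_{v_i}(x^{(i)})$.

\begin{lemma}[Cycle Lemma]\label{lem:cycle}
Let $f_z:P\to[0,1]$, $0<\kappa\le1$ and $L>0$. Suppose there are
constants $c_0,\dots,c_{K-1}\in[-1,1]$ such that
$\tilde f_{(v,a)}=f_{(v,a)}+c_{|v|}$ satisfies
\begin{equation}\label{eq:cycle}
\tilde f_{z'}(p)-\tilde f_z(p)\ \ge\ \frac{\kappa-L\bar f_{v'}(p)}{K}
\end{equation}
for all $p\in P$ whenever $z'=(v',a')$ follows $z$. Then for every $M$
there are an $m$ and a distribution of $\bv$ with the following
property. For any functions $R_1,\dots,R_M$ on $P^m$, with probability
at least $9/10$ over $\bv$ and $T$ i.i.d.\ losses from $D_\bv$, every
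point that is efficient for some $R_i$ and these losses has risk greater
than $\kappa/(2L)$.
\end{lemma}

The idea is that a point of low risk for one sample is even better on
the preceding sample. The regularizer must therefore increase along a
sequence of samples, and this sequence closes up.

\begin{proof}
Let $\Omega$ be the set of pairs $\omega=(v,\ba)$ with $v$ a tag and
$\ba\in[2T]^T$. Such a pair represents the sample
$(v,a_1),\dots,(v,a_T)$. Say that $\omega'$ follows $\omega$ if, for
each $t$, its $t$th example follows the $t$th example of $\omega$.

Draw $\ba^0,\dots,\ba^{K-1}$ independently and uniformly. Let $b^k$ be
the set of entries of $\ba^k$, and put
$\omega^k=(b^0\cdots b^{k-1},\ba^k)$. Then $\omega^{k+1}$ follows
$\omega^k$ for all $k$, with indices taken modulo $K$. Let $\mu$ be the
law of $\omega^J$ for an independent uniform index $J$. Under $\mu$, the
vector $\ba$ is uniform and independent of $v$. Hence a draw
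$\bw\sim\mu^m$ is a random $\bv$ together with $T$ i.i.d.\ losses from
$D_\bv$. We write $f_{\bw,t}$ for the $t$th loss, $\tilde f_{\bw,t}$ for
its shifted version, and $\bar f_{\bw}$ for the risk.

Take $m$ independent cycles, each with its own uniform shift $J$. This
gives random points $W^0,\dots,W^{K-1}\in\Omega^m$, each with law
$\mu^m$, such that every coordinate of $W^{k+1}$ follows the same
coordinate of $W^k$.

Call $\bw$ \emph{lucky} if some point of risk at most $\kappa/(2L)$ is
efficient for some $R_i$. For each lucky $\bw$, fix such a point
$x(\bw)$ and index $i$. Put $\gamma=\kappa/(18K)$, and color $\bw$ by
$i$ and the integers
$\lfloor\tilde f_{\bw,t}(x(\bw))/\gamma\rfloor$, $t\le T$. There are at
most $M(3/\gamma+2)^T$ colors. We claim that every color class $E$
satisfies
\begin{equation}\label{eq:small}
\mu^m(E)\le Ke^{-\gamma^2m}.
\end{equation}
The lemma follows from \eqref{eq:small} by taking $m$ large.

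Suppose \eqref{eq:small} fails, and let $H$ be the Hamming distance to
$E$. Changing one coordinate changes $H$ by at most $1$. By the
inequality of \citet{mcdiarmid}, each of the events $H-\E H\ge s$ and
$H-\E H\le-s$ has probability at most $e^{-2s^2/m}$ for $s\ge0$. With
$s=\min(\E H,\gamma m)$ this gives
\[
\mu^m(E)\cdot\mu^m(H>\gamma m)\le e^{-2s^2/m-2(\gamma m-s)^2/m}
\le e^{-\gamma^2m}.
\]
So $\mu^m(H>\gamma m)<1/K$, and with positive probability all $W^k$ are
within distance $\gamma m$ of $E$. We obtain
$\bw^0,\dots,\bw^{K-1}\in E$ such that, for each $k$, all but at most
$2\gamma m$ coordinates of $\bw^{k+1}$ follow those of $\bw^k$.

Let $x^k=x(\bw^k)$. On an exceptional coordinate, \eqref{eq:cycle} fails
by at most $4$. Averaging over coordinates gives, for every $t$,
\[
\tilde f_{\bw^{k+1},t}(x^{k+1})-\tilde f_{\bw^k,t}(x^{k+1})
\ge\frac{\kappa-L\bar f_{\bw^{k+1}}(x^{k+1})}{K}-8\gamma
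\ge\frac{\kappa}{2K}-8\gamma=\gamma .
\]
The two samples have the same color, so
$\tilde f_{\bw^{k+1},t}(x^{k+1})<\tilde f_{\bw^k,t}(x^k)+\gamma$.
Together these give $f_{\bw^k,t}(x^{k+1})<f_{\bw^k,t}(x^k)$ for every
$t$. Since $x^k$ is efficient, $R_i(x^{k+1})>R_i(x^k)$. This cannot hold
for all $k$ modulo $K$.
\end{proof}

\subsection{From Proximal Steps to Projections}
Let $\C$ be a closed convex subset of a Euclidean space, and let
$\{F_z\}$ be finitely many real-valued convex functions on that space.
The \emph{proximal step} for $z$ takes $\xi$ to
\begin{equation}\label{eq:prox}
\xi'=\argmin_{\tau\in\C}\ F_z(\tau)+\tfrac12\norm{\tau-\xi}^2 .
\end{equation}
Its optimality condition is
\begin{equation}\label{eq:proxopt}
\ip{\xi-\xi'}{\tau-\xi'}\le F_z(\tau)-F_z(\xi')\qquad\text{for all }\tau\in\C.
\end{equation}
Fix a starting point in $\C$. For a sequence $\sigma$ of at most $T$
indices, let $\xi(\sigma)$ be the result of the corresponding steps. We
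call these points \emph{reachable}.

\begin{lemma}[Lifting Lemma]\label{lem:lift}
For every $\delta>0$ there are a simplex $P$, a map
$\sigma\mapsto p(\sigma)$ onto its vertices, and linear functions
$\hat F_z$ such that:
\begin{enumerate}
\item[(a)] $|\hat F_z(p(\sigma))-F_z(\xi(\sigma))|\le\delta$ for all $z$
and $\sigma$. If $F_z\ge0$ on $\C$, then $\hat F_z\ge0$ on $P$.
\item[(b)] If $|\sigma|<T$, $p=p(\sigma)$ and $p'=p(\sigma z)$, then for
every vertex $q\ne p'$,
\begin{equation}\label{eq:strict}
\ip{p-p'}{q-p'}<\hat F_z(q)-\hat F_z(p').
\end{equation}
In particular, $p'=\Pi_P(p-\nabla\hat F_z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $F_z$ by $F_z^\nu=F_z+\frac\nu2\norm{\cdot}^2$, and let
$\xi^\nu(\sigma)$ be the resulting points. The proximal step is
continuous in $(\xi,\nu)$ for $\nu\ge0$, and there are finitely many
$\sigma$. So for small $\nu>0$ we have
$|F_z^\nu(\xi^\nu(\sigma))-F_z(\xi(\sigma))|\le\delta$ for all $z$ and
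$\sigma$. By strong convexity, a step $\xi\to\xi'$ for $F^\nu_z$
satisfies
\[
\ip{\xi-\xi'}{\tau-\xi'}+\tfrac\nu2\norm{\tau-\xi'}^2
\le F_z^\nu(\tau)-F_z^\nu(\xi')\qquad\text{for all }\tau\in\C.
\]

Let $V$ be the finite set of points $\xi^\nu(\sigma)$. Map $\xi\in V$ to
$(\xi,\epsilon e_\xi)$, where the $e_\xi$ form the standard basis of
$\R^V$, and let $p(\sigma)$ be the image of $\xi^\nu(\sigma)$. The
images are linearly independent, so they are the vertices of a simplex
$P$. There is also a linear function $\hat F_z$ that takes the value
$F_z^\nu(\xi)$ at the image of each $\xi$. This gives (a).

The new coordinates add at most $2\epsilon^2$ to the inner product in
\eqref{eq:strict}. So (b) holds once
$2\epsilon^2<\frac\nu2\norm{\tau-\tau'}^2$ for all distinct
$\tau,\tau'\in V$.
\end{proof}

The simplex $P$ contains only mixtures of reachable points. An
inequality that is affine in the loss values therefore needs to be
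checked only at reachable points. The competing algorithms have access
to nothing else.

\section{The Construction}\label{sec:construction}

\subsection{The Losses}
Throughout this section $T$ is sufficiently large, and
\[
n=\lceil T^{1/5}\rceil,\quad K=n^3,\quad N=10^9n^4,\quad N_0=100n^4,\quad
\beta=10^{-5},\quad w_k=(1+10/K)^{-k}.
\]
Examples are as in Setting~\ref{set:examples}. A \emph{node} is a
non-empty string of at most $K$ letters, and its \emph{level} is its
length. We write $u\preceq v$ if $u$ is a prefix of $v$ (possibly
$u=v$), and $u\perp v$ if neither is a prefix of the other.

A state $\xi=(\alpha,h,y,\theta)$ consists of a \emph{weight}
$\alpha_u$ for each node, \emph{shields} $h_1,\dots,h_K$, \emph{gates}
$y_1,\dots,y_{K+n}$, and a \emph{clock} $\theta$. The set $\C$ is
defined by
\[
0\le\alpha_u\le1,\qquad \alpha_{ub}\le\alpha_u,\qquad h\ge0,\qquad y\ge0,
\qquad 0\le\theta\le n .
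\]
We use the Euclidean norm
\[
\norm{\xi}^2=N\sum_u\alpha_u^2+N_0\sum_jh_j^2+N_0\sum_iy_i^2+16n^5\theta^2,
\]
which becomes the standard one after rescaling coordinates. The starting
point is $0$. Let $A_j=\max_{|u|=j}\alpha_u$, so that
$1\ge A_1\ge\dots\ge A_K\ge0$ on $\C$.

For an example $z=(v,a)$, a node $u$ with $|u|\le|v|+1$ is
\emph{exposed} unless $u\preceq v$, or $u=vb$ with $a\in b$. Define
\begin{equation}\label{eq:ell}
\ell_z(\xi)=\sum_{u\preceq v}(1-\alpha_u)+\sum_{u\perp v}\alpha_u
+\sum_{j\le|v|+1}h_j+K\max_{u\text{ exposed}}(\alpha_u-h_{|u|})_+ .
\end{equation}
For $s=0,\dots,n$ let
\[
G_s(\xi)=2\sum_{j=1}^K(A_j-y_{j+s})_+,\qquad
q_s(\xi)=4(2n-s)(2n+s-2\theta).
\]
Finally, put
\[
G=\max_{0\le s\le n}(G_s+q_s)+\beta\sum_iy_i,\qquad F_z=w_{|v|}\,\ell_z+G .
\]
These functions are convex and piecewise affine. On $\C$ they are
non-negative, and $q_s\le16n^2$.

\paragraph{How the parts work}
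The loss $\ell_z$ asks for weight $1$ on each prefix of the tag. It
heavily penalizes weight on a child $vb$ with $a\notin b$. Given a
sample with tag $v$, one child contains all the observed values of $a$.
Weight on that child is free on the sample and expensive on a fresh
example. Raising a shield removes the heavy penalty at a small price, so
the weights never have to move quickly.

The term $G$ does not depend on the example. As the clock advances, each
gate is coupled to shallower and shallower levels. A level that is much
heavier than the next one keeps meeting low gates, and these hold it
back. As a result, no reachable state gives nearly full weight to $v$
without giving substantial weight to the next level. A regularized
leader is forced to accept such weight. The proximal steps instead leave
the last few levels unfinished, which costs little.

\subsection{The Reachable States}

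\begin{lemma}\label{lem:reach}
The reachable states have the following properties.
\begin{enumerate}
\item[(a)] In a step for $z=(v,a)$, the weight $\alpha_u$ increases only
if $u\preceq v$, and then by at most $1/N$.
\item[(b)] $\sum_{|u|=j}\alpha_u\le1$ for every $j$, and all shields and
gates are at most $1$.
\item[(c)] If $|u|=j<K$ and $\alpha_u>39/40$, then $A_{j+1}\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a step $\xi\to\xi'$, and write $w=w_{|v|}\le1$. By optimality,
there is a vector $\phi$, the negative of a subgradient of $F_z$ at
$\xi'$ in the given coordinates, such that
\begin{equation}\label{eq:kkt}
\ip{\xi'-\xi}{e}\ge\phi\cdot e
\qquad\text{for every direction $e$ feasible at $\xi'$.}
\end{equation}
We call the entries of $\phi$ \emph{forces}. Call $s$ \emph{active} if
it attains the maximum in $G$ at $\xi'$. The sum and maximum rules for
subgradients give the following description.
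\begin{itemize}
\item The force on $\alpha_u$ is
$\phi_u=w\mathbf 1[u\preceq v]-w\mathbf 1[u\perp v]-\pi_u-\psi_u$. Here
$\pi_u\ge0$ comes from the last term of \eqref{eq:ell}, and is positive
only if $\alpha'_u\ge h'_{|u|}$. The term $\psi_u\in[0,2]$ comes from
$G$. We have $\psi_u=2$ if $u$ is the unique heaviest node of its level
in $\xi'$ and $\alpha'_u>y'_{|u|+s}$ for all active $s$.
\item The force on $h_j$ is
$\sum_{|u|=j}\pi_u-w\mathbf 1[j\le|v|+1]$.
\item The force on $y_i$ is $\chi_i-\beta$ with $\chi_i\in[0,2]$. Here
$\chi_i>0$ only if $y'_i\le A'_{i-s}$ for some active $s$ with
$1\le i-s\le K$.
\item The force on $\theta$ lies in $[8n,16n]$.
\end{itemize}

\emph{The clock.} Since $T\le n^5$, the constraint $\theta\le n$ never
obstructs a step, and
\begin{equation}\label{eq:clock}
\frac1{2n^4}\le\theta'-\theta\le\frac1{n^4}.
\end{equation}
With the convention $A_0=A_{K+1}=0$, on $\C$ we have
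\[
G_{s+1}-G_s=2\sum_{j=0}^K\big[(A_j-y_{j+s+1})_+-(A_{j+1}-y_{j+s+1})_+\big].
\]
The bracket lies in $[-1,0]$ for $j=0$, and in $[0,A_j-A_{j+1}]$ for
$j\ge1$. So $|G_{s+1}-G_s|\le2$. Also $q_{s+1}-q_s=8(\theta-s)-4$.
Comparing an active $s$ with its neighbors, and using $0\le\theta'\le n$
when $s=0$ or $s=n$, gives
\begin{equation}\label{eq:active}
|\theta'-s|\le3/4\qquad\text{for every active }s.
\end{equation}

\emph{The weights.} Suppose $\alpha'_u>0$, and let
$U=\{u'\succeq u:\alpha'_{u'}=\alpha'_u\}$. Lowering all weights in $U$
equally is feasible. Since $\alpha_{u'}\le\alpha_u$ on $U$,
\eqref{eq:kkt} gives
\begin{equation}\label{eq:up}
N(\alpha'_u-\alpha_u)\le\max_{u'\in U}\phi_{u'} .
\end{equation}
If $u$ is strictly lighter than its parent in $\xi'$, then raising
$\alpha_u$ alone is feasible, so
\begin{equation}\label{eq:down}
N(\alpha'_u-\alpha_u)\ge\phi_u\ge-3-\pi_u .
\end{equation}

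If $u$ is not a prefix of $v$, then neither is any descendant of $u$. So
\eqref{eq:up} proves (a), with increase at most $w/N$. If $u\perp v$,
the same holds for its descendants, and \eqref{eq:up} gives
$\alpha'_u\le(\alpha_u-w/N)_+$.

Now consider the total weight of level $j$. If $j>|v|$, it does not
increase. If $j\le|v|$, only the prefix of $v$ can gain, and it gains at
most $w/N$. Either some other node of the level is still positive and
has lost at least $w/N$, or the new total is a single weight. In both
cases the total stays at most $1$.

\emph{Shields and gates.} If $h'_j>1$ or $y'_i>1$, the force on that
variable is non-positive, so it has not increased. This completes (b).
Raising a shield is always feasible, so
$N_0(h'_j-h_j)\ge\sum_{|u|=j}\pi_u-1$. Summing this inequality gives,
for every node $u$,
\begin{equation}\label{eq:impulse}
\text{the sum of $\pi_u$ over $k$ consecutive steps is at most }N_0+k.
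\end{equation}
Finally, if $y'_i>0$ then $N_0(y'_i-y_i)=\chi_i-\beta$. So a gate rises
by at most $2/N_0$ in one step. When $\chi_i=0$, it falls by
$\beta/N_0=100/N$ or reaches zero.

\emph{Proof of (c).} Suppose a reachable state has $\alpha_u>39/40$ and
$A_{j+1}<1/2$. By (a), it was reached in more than $N/20$ steps. Call
the last $N/20$ steps the \emph{window}. By (a), we have
$\alpha_u>0.925$ in every state of the window. By (b), the other nodes
of level $j$, and hence their descendants, have weight less than
$0.075$ there.

A child of $u$ ends the window with weight less than $1/2$. Apply
\eqref{eq:down} to it, going backward through the window. By
\eqref{eq:impulse}, its weight never exceeds
\[
\frac12+\frac{3N/20+N_0+N/20}{N}<0.71 .
\]
This bound also keeps the child lighter than $u$, which justifies each
use of \eqref{eq:down}. Therefore $A_{j'}\le0.71$ throughout the window
for all $j'>j$.

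Fix a step in the second half of the window and an index $s$ that is
active at this step. Let $i=j+s$. Consider the steps of the window that
come at least $4n^4$ steps earlier. There are at least
$N/40-4n^4\ge N/100$ of them. By \eqref{eq:clock} and \eqref{eq:active},
every index $s'$ active at one of them satisfies
$s'\le s+\frac34-2+\frac34<s$, so $i-s'>j$. At these steps $\chi_i=0$
whenever $y'_i>0.71$, and hence
\[
y'_i\le\max(0.71,\ y_i-100/N).
\]
After all of them, $y_i\le0.71$. In the remaining $4n^4$ steps the gate
rises by at most $8n^4/N_0=0.08$. So at the fixed step
$y'_{j+s}\le0.79<\alpha'_u$.

This holds for every active $s$, so $\psi_u=2$ and $\phi_u\le-1$. The
children of $u$ are lighter than $u$, so $U=\{u\}$ in \eqref{eq:up}.
Thus $\alpha_u$ falls by at least $1/N$ in each of the last $N/40$
steps. Its final value is at most $39/40$, a contradiction.
\end{proof}

By part (b), every reachable state satisfies $\ell_z\le4K$ and
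\begin{equation}\label{eq:bounded}
0\le F_z\le6K+16n^2+\beta(K+n)\le7K .
\end{equation}

\subsection{Regret of the Proximal Steps}

\begin{lemma}\label{lem:regret}
Let $\xi_1=0,\xi_2,\dots$ be the states generated by examples
$z_1,\dots,z_T$. For every $\tau\in\C$ satisfying the bounds of
Lemma~\ref{lem:reach}(b),
\[
\sum_{t=1}^TF_{z_t}(\xi_t)-\sum_{t=1}^TF_{z_t}(\tau)=O(n^7).
\]
Moreover, for every tag $v$ there is a reachable state $\xi^v$ with
$\bar F_v(\xi^v)\le\beta K+O(n^2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:proxopt},
$F_{z_t}(\xi_{t+1})-F_{z_t}(\tau)\le
\frac12\norm{\xi_t-\tau}^2-\frac12\norm{\xi_{t+1}-\tau}^2$.
These terms sum to at most $\frac12\norm{\tau}^2$, and
\[
\norm{\tau}^2\le NK+N_0(2K+n)+16n^7=O(n^7).
\]

It remains to bound the stability terms
$\Delta_t=F_{z_t}(\xi_t)-F_{z_t}(\xi_{t+1})$. Taking $\tau=\xi_t$ in
\eqref{eq:proxopt} gives $\norm{\xi_t-\xi_{t+1}}^2\le\Delta_t$. Apart
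from the term $w_{|v|}\sum_{u\perp v}\alpha_u$, the function $F_z$ is
$\Lambda$-Lipschitz with $\Lambda=O(n)$. Indeed, the last term of
\eqref{eq:ell} has Lipschitz constant at most
$K\sqrt{1/N+1/N_0}=O(n)$, and the remaining terms have constant $O(1)$.

Let $d_t=\sum_u(\alpha_{t,u}-\alpha_{t+1,u})_+$. Then
$\Delta_t\le\Lambda\sqrt{\Delta_t}+d_t$, so
$\Delta_t\le\Lambda^2+2d_t$. The weights start at zero and stay
non-negative, so their total decrease is at most their total increase.
By Lemma~\ref{lem:reach}(a), $\sum_td_t\le TK/N$. Hence
$\sum_t\Delta_t=O(n^2T)=O(n^7)$.

For the second claim, repeat one example $z=(v,a)$ for $T$ rounds. Let
$\tau$ have weight $1$ on the prefixes of $v$ and $0$ elsewhere, with
$h=0$, all gates equal to $1$, and $\theta=0$. Then
$F_z(\tau)\le16n^2+\beta(K+n)$. By the first claim, some iterate $\xi^v$
has $F_z(\xi^v)\le\beta K+O(n^2)$. By Lemma~\ref{lem:reach}(a), this
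state has weight only on prefixes of $v$. So its loss does not depend on
$a$.
\end{proof}

\subsection{The Cycle Inequality}

\begin{lemma}\label{lem:gain}
Let $\xi$ be reachable, and let $z'=(v',a')$ follow $z=(v,a)$. Then
\[
F_{z'}(\xi)-F_z(\xi)\ \ge\ \rho_{|v'|}-\frac{22}{K}\,\bar F_{v'}(\xi),
\]
where $\rho_k=w_k/40$ for $1\le k<K$ and $\rho_0=-4Kw_{K-1}$.
\end{lemma}

\begin{proof}
If $v'$ is empty, then $F_{z'}-F_z\ge-w_{K-1}\ell_z\ge\rho_0$. Otherwise
$v'=vb$ with $a\in b$. Let $k=|v'|$.

A node that is incomparable with $v$ is incomparable with $v'$. A node
exposed for $z$ is exposed for $z'$, because the new prefix $vb$ is not
exposed for $z$. Comparing the four terms of \eqref{eq:ell} gives
\begin{equation}\label{eq:diff}
\ell_{z'}-\ell_z\ \ge\ 1-\alpha_{v'}+h_{k+1}\ \ge\ 0 .
\end{equation}

Fix the tag $v'$ and draw the second component of the example uniformly.
A letter contains it with probability at most $1/2$. So every node of
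level $k+1$ is exposed with probability at least $1/2$, and so is every
node that is exposed for $z'$. Therefore
\begin{equation}\label{eq:pop}
\bar\ell_{v'}\ge\frac K2\,(A_{k+1}-h_{k+1})_+
\qquad\text{and}\qquad \ell_{z'}\le2\bar\ell_{v'} .
\end{equation}

By Lemma~\ref{lem:reach}(c), either $1-\alpha_{v'}\ge1/40$ or
$A_{k+1}\ge1/2$. In the second case \eqref{eq:pop} gives
$h_{k+1}\ge\frac12-\frac2K\bar\ell_{v'}$. In both cases \eqref{eq:diff}
yields
\[
\ell_{z'}-\ell_z\ge\frac1{40}-\frac2K\,\bar\ell_{v'} .
\]
Finally, $w_{k-1}=(1+10/K)w_k$ and $\ell_z\le\ell_{z'}\le2\bar\ell_{v'}$.
The term $G$ cancels, so
\[
F_{z'}-F_z=w_k(\ell_{z'}-\ell_z)-\frac{10}{K}\,w_k\ell_z
\ \ge\ \frac{w_k}{40}-\frac{22}{K}\,w_k\bar\ell_{v'} .
\]
Since $G\ge0$, we have $w_k\bar\ell_{v'}\le\bar F_{v'}$.
\end{proof}

The average of the $\rho_k$ is positive. Indeed,
$\sum_{k=1}^{K-1}w_k=\frac K{10}(1-w_{K-1})$ and $w_{K-1}\to e^{-10}$.
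So for large $T$,
\begin{equation}\label{eq:rhobar}
\bar\rho\equiv\frac1K\sum_{k=0}^{K-1}\rho_k
=\frac{1-w_{K-1}}{400}-4w_{K-1}>0.0023 .
\end{equation}

\subsection{Proofs of the Theorems}\label{sec:proofs}

\paragraph{Online Gradient Descent (Proof of Theorem~\ref{thm:main})}
Apply Lemma~\ref{lem:lift} to the functions $F_z$ with
$\delta=10^{-5}$, and put $f_z=\hat F_z/(8K)$. By \eqref{eq:bounded},
these losses take values in $[0,1]$ on the simplex $P$.

We first check the hypothesis of the Cycle Lemma. Let
\[
c_k=\frac1{8K}\sum_{j=1}^k(\bar\rho-\rho_j)\in[-1,1].
\]
Then $c_k-c_{k-1}=(\bar\rho-\rho_k)/(8K)$ for all $k$ modulo $K$,
including $k=0$. By Lemmas~\ref{lem:lift}(a) and \ref{lem:gain},
whenever $z'$ follows $z$, every vertex of $P$ satisfies
\[
\tilde f_{z'}-\tilde f_z\ \ge\
\frac1K\Big(\frac{\bar\rho-3\delta}{8}-22\bar f_{v'}\Big)
\ \ge\ \frac1K\Big(\frac1{4000}-22\bar f_{v'}\Big),
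\]
where we used $K\ge22$ and \eqref{eq:rhobar}. Both sides are affine, so
the inequality holds on all of $P$. Thus \eqref{eq:cycle} holds with
$\kappa=1/4000$ and $L=22$.

Take $m$ from Lemma~\ref{lem:cycle}, and let $(\X,\F)$ be the $m$-fold
product. Let $\eta=8Km$, and start each factor at the vertex of the
empty sequence.

\emph{Part (i).} The projection onto $P^m$ acts on each factor
separately. By Lemma~\ref{lem:lift}(b), a factor that has seen the
sequence $\sigma$ is at $p(\sigma)$. The best comparator in each factor
is a vertex. By Lemmas~\ref{lem:lift}(a) and \ref{lem:regret},
\[
\Regret_T\le\frac{O(n^7)+2\delta T}{8K}=O(n^4)=O(T^{4/5}).
\]

\emph{Part (ii).} By Lemma~\ref{lem:regret}, for every $\bv$ there is a
point of $\X$ whose risk under $D_\bv$ is at most
$\beta/8+O(1/n)\le2\cdot10^{-6}$.

Fix the random seed of an $M$-regularized algorithm, and draw $\bv$ and
the losses as in Lemma~\ref{lem:cycle}. With probability at least
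$9/10$, every efficient point has risk greater than
$\kappa/(2L)=1/176000$. The risk is affine, so the same holds for convex
combinations of efficient points, and hence for $x_2,\dots,x_T$.

Given $\bv$, the loss $f_t$ is independent of $x_t$. So the expected
loss on round $t$ equals the expected risk of $x_t$. Losses are
non-negative, and therefore
\[
\E\,\Regret_T\ \ge\ \frac{0.9\,(T-1)}{176000}-2\cdot10^{-6}\,T\ \ge\ 10^{-6}\,T .
\]
Average over the seed, and then fix a $\bv$ for which the expected
regret is at least its mean. This proves (ii). The same computation for
a single output proves the second claim of
Corollary~\ref{cor:batch}. \qed

\paragraph{General Mirror Maps (Proof of Theorem~\ref{thm:mirror})}
Let $p\to p'$ be a step that Online Gradient Descent can take within $T$
rounds on the problem above, for the loss $f$. Summing \eqref{eq:strict}
over the factors gives
\[
\ip{p-p'}{q-p'}<\eta\,\big(f(q)-f(p')\big)
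\qquad\text{for every vertex } q\ne p' \text{ of }\X.
\]
Suppose $r$ has a positive definite Hessian $Q$ at $x_0$. Move the
problem by the affine map $\iota(x)=x_0+\epsilon Q^{-1/2}(x,0)$,
keeping the values of the losses. For small $\epsilon$ the image lies in
the domain of $r$, and as $\epsilon\to0$,
\[
\ip{\nabla r(\iota p)-\nabla r(\iota p')}{\iota q-\iota p'}
=\epsilon^2\ip{p-p'}{q-p'}+o(\epsilon^2).
\]
There are finitely many choices of $p,p',q$ and $f$. So for small
$\epsilon$ the left side is always less than
$\epsilon^2\eta\,(f(q)-f(p'))$. This says that $\iota p'$ is the unique
minimizer in \eqref{eq:md}, from $\iota p$, with learning rate
$\epsilon^2\eta$. Mirror Descent therefore suffers the same losses as
Online Gradient Descent, which gives (i). Part (ii) is unchanged by an
injective affine map. \qed

\section{Conclusions}
Greedy and lazy projection share their standard regret bounds, but they
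do not solve the same problems. The normal vectors that Mirror Descent
accumulates can make the difference between polynomially sublinear and
linear regret, and no choice of regularizer or learning rate can replace
them.

Three questions remain open. Our problem is built for a given horizon,
and we do not know whether one problem separates Online Gradient Descent
from FTRL at all horizons. We also do not know whether $T^{4/5}$ can be
lowered to $\sqrt T$, or whether the dimension can be made polynomial in
$T$.

\end{document}
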